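# When the Polytope Moves: An Additive Price for Changing Transitions in Adversarial MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

When the transitions of an episodic MDP change, existing analyses either charge every episode for its distance from one fixed kernel, or multiply the amount of change by a power of the number of episodes $T$. Thus $M$ switches cost $\sqrt{MT}$, and total variation $\Delta$ costs $\Delta^{1/3}T^{2/3}$. We show that these products are the price of changing the policy, and that motion of the kernel by itself costs only additively.

For unknown transitions, arbitrary oblivious losses and bandit feedback, we give a learner with regret $\widetilde O(\sqrt{NT}+\min\{M,\,T^{\epsilon}\Delta\})$ against every policy sequence with $N$ constant pieces. Here $\epsilon>0$ is any constant, the hidden factor is polynomial in the size of the MDP and $\log T$, and neither $M$ nor $\Delta$ is known to the learner. The same bound holds for dynamic regret when the optimal policy changes fewer than $N$ times, however far the losses travel. A lower bound matches it up to the hidden factor and $T^\epsilon$. We also show that the rate $\sqrt{MT}$ returns against adaptive adversaries and, assuming that learning parity with noise is hard, for polynomial-time learners.

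## 1 Introduction

Consider a tutoring system that leads each student through a sequence of exercises. Student preparation shifts over the years, so the probability that an exercise produces mastery drifts. The value of each skill changes too. Through all of this, one teaching plan may remain the best. We would like the system to pay for the occasions on which it must change its plan, and as little as possible for everything else.

Hidajat (2026) gives this distinction a geometric form for a fixed, known kernel. Occupancy measures form a polytope, each loss exposes a face, and a loss that stays in one normal cone never changes the optimal policy. That paper leaves two problems open: bandit feedback, and moving transitions, under which the polytope itself deforms. We treat them together.

Existing theory suggests that a moving polytope is expensive. Suppose the kernel drifts steadily by a constant total amount while one policy stays optimal. The corruption bound of Jin et al. (2023) is then linear in $T$. Variation bounds give $T^{2/3}$, even when the losses are stationary (Mao et al., 2021; Wei and Luo, 2021). Methods for arbitrary kernels give $\sqrt T$ with a factor exponential in the horizon (Wang et al., 2026). We obtain $\sqrt T$ with a polynomial factor. The rate survives arbitrary losses together with total drift $T^{1/2-\epsilon}$, or with $\sqrt T$ complete replacements of the kernel.

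**Contributions.**

1. We prove the regret bound $\widetilde O(\sqrt{NT}+\min\{M,T^\epsilon\Delta\})$ (Theorem 1). In dynamic regret, only changes of the optimal policy are charged at a statistical rate (Corollary 1).
2. We show that policy values under an imperfectly known kernel are sandwiched between two functions from a known space of polynomial dimension (Proposition 1). The width is of high enough order in the estimation error that its sum over time is nearly linear in the drift (Proposition 3).
3. We give a multiscale scheme that keeps evaluating policies of small weight, while the policy played in each round has exactly the distribution the learner intends (Section 5).
4. We show that the additive term is necessary, and that the result fails for adaptive adversaries and, conditionally, for efficient learners (Propositions 4–6).

## 2 Related work

**Adversarial losses and transitions.** With a fixed unknown kernel, $\widetilde O(\sqrt T)$ regret is attainable under bandit feedback (Jin et al., 2020). With arbitrary kernels, exponential dependence on the horizon is unavoidable (Tian et al., 2021; Wang et al., 2026). Schlisselberg et al. (2026) reduce the exponent to the number of adversarial steps.

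The closest result to ours is the static bound $\widetilde O(\sqrt T+C^P)$ of Jin et al. (2023), where $C^P$ sums the distances of all kernels from the best single kernel. One always has $\Delta\le 2C^P$, whereas a single permanent change can give $\Delta\le2$ and $C^P=\Omega(T)$.

An oblivious hidden opponent in a Markov game also induces a moving kernel. Liu et al. (2026a,b) study that setting with a benchmark weaker than the best fixed policy. Theorem 1 gives $\widetilde O(\sqrt T+M)$ against the best fixed policy when the opponent changes its Markov policy $M$ times.

**Dynamic regret and non-stationarity.** For unrestricted dynamic regret, the optimal rates are $\sqrt{MT}$ and $\Delta^{1/3}T^{2/3}$, with changes in the losses also counted in $M$ and $\Delta$ (Mao et al., 2021; Wei and Luo, 2021). The hard instances change the optimal policy about $M$ or $\Delta^{2/3}T^{1/3}$ times, so our term $\sqrt{NT}$ accounts for them. For multi-armed bandits, bounds that count only changes of the best arm are due to Suk and Kpotufe (2022) and Abbasi-Yadkori et al. (2023).

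**Debiasing and exploration.** Our construction adapts several known ideas:

- higher-order bias correction (Robins et al., 2008), with a truncation modelled on Brun's sieve;
- Lepski's (1990) window selection, used for drift by Mazzetto and Upfal (2023);
- spanners (Awerbuch and Kleinberg, 2008) and exponential weights over estimated policy features (Liu et al., 2024);
- multilevel and randomly truncated estimators (Giles, 2008; Rhee and Glynn, 2015);
- random exploration at many time scales (Auer et al., 2019) and fixed share (Herbster and Warmuth, 1998).

## 3 The price of a moving polytope

### 3.1 Setting

There are $S$ states, $A\ge2$ actions, a horizon $H$ and a fixed initial state. A *row* is a triple $x=(h,s,a)$, and there are $d=SAH$ rows. A kernel $P$ assigns a next-state distribution $P_x$ to each row. A *loss* is a function $\ell\ge0$ on rows with $\sum_h\max_{s,a}\ell(h,s,a)\le1$. For per-step losses in $[0,1]$, multiply our bounds by $H$.

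Let $\Pi$ be the set of deterministic Markov policies, and let $q^{P,\pi}(x)$ be the probability that $\pi$ visits $x$ under $P$. Put
$$J(P,\ell;\pi)=\langle q^{P,\pi},\ell\rangle\in[0,1].$$

An oblivious adversary fixes $(P_t,\ell_t)_{t\le T}$, and we write $J_t(\pi)=J(P_t,\ell_t;\pi)$. In round $t$ the learner plays $\pi_t\in\Pi$. It observes the trajectory and one number $Y_t\in[0,1]$ with mean $J_t(\pi_t)$, such as the total loss of the episode. Given the past, the law of this observation depends only on $(t,\pi_t)$.

Let $\Pi_N$ be the set of sequences $u\in\Pi^T$ with at most $N$ constant pieces. Define
$$\operatorname{Reg}_T(N)=\max_{u\in\Pi_N}\mathbb E\sum_t\big[J_t(\pi_t)-J_t(u_t)\big],\qquad \operatorname{DReg}_T=\mathbb E\sum_t\big[J_t(\pi_t)-\min_\pi J_t(\pi)\big].$$
The notation $\widetilde O$ hides factors polynomial in $d$ and $\log T$.

### 3.2 Kernel motion and the regret bound

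**Definition 1 (Kernel motion).** For $t<T$ let $\delta_t=\max_x\|P_{t+1,x}-P_{t,x}\|_1$. Set
$$M=\#\{t:\delta_t>0\},\qquad \Delta=\sum_t\delta_t,\qquad \Delta_\tau=\sum_t\min\{1,\tau\delta_t\}\le\min\{M,\tau\Delta\}.$$
For an interval $w$, the quantity $\Delta_\tau(w)$ keeps only the terms with $t,t+1\in w$.

**Theorem 1 (Kernel motion is priced additively).** *There is an absolute constant $c$ with the following property. For all integers $K\ge1$, $T\ge2$ and $1\le N\le T$, a learner that knows only $S,A,H,T,N,K$ achieves*
$$\operatorname{Reg}_T(N)\le d^{\,cK}(\log_2T)^c\Big(\sqrt{NT}+\Delta_\tau\Big),\qquad \tau=T^{2^{-K}}.$$

Taking $K=1$ gives $\widetilde O(\sqrt{NT}+M)$. A constant $K\ge\log_2(1/\epsilon)$ gives the bound in the abstract. Taking $K\approx\log_2\log_2T$ gives $d^{O(\log\log T)}(\sqrt{NT}+\Delta)$.

The one-step face-crossing price of Hidajat (2026) cannot bound regret by itself, because inserting a zero loss between any two rounds makes it vanish. We use its analogue over intervals,
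$$\Gamma_N=\min_{u\in\Pi_N}\sum_t\big[J_t(u_t)-\min_\pi J_t(\pi)\big].$$

**Corollary 1 (Dynamic regret).** *For every constant $\epsilon>0$, the learner with $K=\max\{1,\lceil\log_2(1/\epsilon)\rceil\}$ satisfies*
$$\operatorname{DReg}_T\le\Gamma_N+\widetilde O\big(\sqrt{NT}+\min\{M,T^\epsilon\Delta\}\big).$$
*Here $\Gamma_N=0$ if the rounds split into $N$ intervals, each with a policy that is optimal throughout.*

*Proof.* By definition, $\operatorname{DReg}_T=\Gamma_N+\operatorname{Reg}_T(N)$. ∎

Proposition 4 gives the matching lower bound. In particular, suppose $S\ge2$, $H\ge\log_2T+2$ and $d=T^{o(1)}$. Letting $K$ grow slowly shows that the minimax regret under a variation budget $\Delta\le T$ is $T^{o(1)}(\sqrt{NT}+\Delta)$.

## 4 Evaluating policies under a moving kernel

We may assume $T$ is a power of two, by appending rounds with zero loss and a frozen kernel. Fix
$$m=2^r\in\big(\tfrac12\sqrt{T/N},\sqrt{T/N}\,\big],\qquad L=\lceil\log_2(T|\Pi|)\rceil,\qquad \rho=\frac1{2(r+1)(L+1)^2},\qquad \iota=c_0L,$$
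where $c_0$ is a large absolute constant. Then $r\le L=O(d+\log T)$. Since $d\le|\Pi|$, every union bound below is over $2^{O(L)}$ events. All arbitrary choices are made by fixed deterministic rules.

### 4.1 A low-dimensional sandwich

A drifting kernel can be estimated only to accuracy about $(\Delta/T)^{1/3}$. Plugging in the estimate therefore costs $\Delta^{1/3}T^{2/3}$. We use the estimate only to choose a linear space.

For a kernel $\hat P$, let $\mathcal V(\hat P)\subseteq\mathbb R^\Pi$ be the span of all functions $J(Q,\ell;\cdot)$, where $\ell$ is any loss and $Q$ differs from $\hat P$ in at most $7K+1$ rows. The value is linear in $\ell$ and affine in each row. Indicator losses and point-mass replacement rows therefore span the space, and
$$\dim\mathcal V(\hat P)\le D:=d(1+dS)^{7K+1}.$$

Write $d_{\rm H}(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ for the Hellinger distance. It satisfies $d_{\rm H}^2\le\|p-p'\|_1\le2d_{\rm H}$.

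**Proposition 1 (Sandwich).** *For kernels $P,\hat P$, put*
$$e(x)=d_{\rm H}(P_x,\hat P_x),\qquad \psi(x)=\min\{e(x)^2,\tau e(x)^4\},\qquad \Psi(\pi)=\langle q^{P,\pi},\psi\rangle.$$
*For every loss $\ell$ there are $f,v\in\mathcal V(\hat P)$ such that, for all $\pi$,*
$$|J(P,\ell;\pi)-f(\pi)|\le v(\pi)\le C_1\big(\Psi(\pi)+1/T\big),\qquad C_1=d^{O(K)}.$$

The proof is in Appendix A.1. The error bound $v$ itself lies in the space. This lets us control the error of an individual policy by an average error.

### 4.2 Covering half of the mass

**Proposition 2 (Bounded interpolation).** *Let $\mathcal V\subseteq\mathbb R^\Pi$ have dimension at most $D$, and let $\nu$ be a measure of mass at most $1$ with support $U$. There are a set $G\subseteq U$ with $\nu(U\setminus G)\le\frac12$ and a function $\kappa:G\times U\to[-2D,2D]$ such that*
$$f(\pi)=\sum_{\pi'}\nu(\pi')\kappa(\pi,\pi')f(\pi')\qquad(f\in\mathcal V,\ \pi\in G).$$
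*Consequently, if $|J-f|\le v$ with $f,v\in\mathcal V$, then for $\pi\in G$,*
$$\Big|\sum_{\pi'}\nu(\pi')\kappa(\pi,\pi')J(\pi')-J(\pi)\Big|\le4D\langle\nu,v\rangle.\tag{1}$$

*Proof.* Restrict $\mathcal V$ to $U$ and give it the $L_1(\nu)$ norm. By Auerbach's lemma it has a basis of unit vectors $f_a$ whose coordinate functionals have norm one. By Hahn–Banach these functionals have the form $f\mapsto\langle\nu,g_af\rangle$ with $|g_a|\le1$. Set
$$\kappa(\pi,\pi')=\sum_af_a(\pi)g_a(\pi'),\qquad G=\Big\{\pi\in U:\sum_a|f_a(\pi)|\le2D\Big\}.$$
Markov's inequality gives the mass bound. The left side of (1) is at most $2D\langle\nu,v\rangle+v(\pi)$. Interpolating $v$ gives $v(\pi)\le2D\langle\nu,v\rangle$. ∎

### 4.3 Ladders

To cover every policy, we repeat Proposition 2 on the uncovered part. A *window* of scale $j\in\{0,\dots,r\}$ is an interval $\{a2^j+1,\dots,(a+1)2^j\}$. A *ladder* runs on a window, starts with no data, and has *rungs* $i=0,\dots,L$.

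Each rung keeps its own episodes and its own estimate $\hat P^i$. For each row $x$, it considers the Hellinger balls of radius $\alpha_n=4\sqrt{S\iota/n}$ around the empirical distribution of the last $n$ successors it observed from $x$. It picks $\hat P^i_x$ in the intersection of the balls $n=1,\dots,n^*$, with $n^*\ge0$ as large as possible.

In round $t$ the ladder receives a distribution $\bar\mu_t$ on $\Pi$, determined by the past, with all entries at least $2^{-L}$. Starting from $U_0=\Pi$, it forms
$$\nu_i=2^i\bar\mu_t|_{U_i},\qquad (G_i,\kappa_i)\text{ from Proposition 2 for }(\mathcal V(\hat P^i),\nu_i),\qquad U_{i+1}=U_i\setminus G_i.$$
By induction,
$$\bar\mu_t(U_i)\le2^{-i}.\tag{2}$$
Hence $U_{L+1}$ is empty. Every policy has a unique *level* $\lambda_t(\pi)$, the index $i$ with $\pi\in G_i$. Rung $i$ never uses information from higher rungs.

Suppose that, given the past, rung $i$ *probes* with policy $\pi'$ with probability $\rho\,\nu_i(\pi')$. It then receives a fresh round-$t$ episode of $\pi'$ and its feedback $Y$. For a policy $\pi$ of level $i$, define
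$$\hat J_t(\pi)=\rho^{-1}\kappa_i(\pi,\pi')\,Y\ \text{ if rung $i$ probes},\qquad \hat J_t(\pi)=0\ \text{ otherwise}.$$
Then $|\hat J_t|\le2D/\rho$. Write the conditional mean of $\hat J_t$ given the past as $J_t+b_t$, and note that $|J_t+b_t|\le2D$.

**Proposition 3 (Bias of a ladder).** *There is an explicit $R=d^{O(K)}L^{O(1)}$ such that, with probability at least $1-T^{-3}$, a ladder on $w$ satisfies*
$$\sum_{t\in w}\|b_t\|_\infty\le R\big(1+\Delta_\tau(w)\big).$$

The proof is in Appendix A.2.

## 5 From evaluation to regret

Two obstacles remain. First, rung $i$ overplays its policies by a factor $2^i$, so we can afford to run it only with probability $2^{-i}$. Second, making that random decision once for a long window creates large variance, while short windows pay the bias $R$ too often.

We therefore run all scales together. A long window estimates only the *difference* between its own ladder and ladders restarted on its two halves. This difference has size of order $\sqrt{|w|}$ rather than $|w|$.

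### 5.1 The algorithm

Set
$$B=3R+8\sqrt{2\iota}\,D/\rho,\qquad C=8(r+1)(L+2)^2B,\qquad \eta=\frac1{2Cm}.$$
Call the windows of scale $r$ *epochs*. Every window $w$ carries a ladder $w^+$ and, unless it is an epoch, a second ladder $w^-$. A window $w$ *owns* $w^+$ and the minus ladders of its two halves. It draws an independent depth $I_w\in\{0,\dots,L\}$ with $\Pr(I_w\ge i)=2^{-i}$. The learner maintains only rungs $0,\dots,I_w$ of the ladders that $w$ owns.

**Playing.** The learner keeps weights $\mu_t$ on $\Pi$, initially uniform. It gives $\bar\mu_t=(1-1/T)\mu_t+1/(T|\Pi|)$ to all running ladders.

In round $t$ it draws, uniformly and independently, a scale $j_t\in\{0,\dots,r\}$, a sign, and a pair $(i,i')\in\{0,\dots,L\}^2$. Let $w\ni t$ be the window of scale $j_t$. The sign selects the running ladder of that sign owned by $w$. At scale $0$ the minus sign selects nothing. If a ladder is selected and $i\le I_w$, then:

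- if $i'=i$, the learner draws $\pi_t$ from $\nu_i$, and the episode is a probe of rung $i$;
- if $i'>i$, it makes a *balancing draw* of $\pi_t$ from $\nu_i|_{G_i}$.

In all other cases, and with the missing mass of these sub-probability measures, it draws $\pi_t$ from $\bar\mu_t$. Only probes are recorded.

**Updating.** For $t\in w$, let $\hat J_t^\pm,\lambda_t^\pm,b_t^\pm$ refer to the two running ladders owned by $w$. If $|w|=1$, set $\hat J_t^-=0$ and $\lambda_t^-=0$. Define the following functions on $\Pi$:
$$\Lambda_t=\max\{\lambda_t^+,\lambda_t^-\},\qquad n_i=\#\{t\in w:\Lambda_t\ge i\},\qquad X_i=\sum_{t\in w}\mathbf 1\{\Lambda_t=i\}(\hat J_t^+-\hat J_t^-).$$
Let $\bar X_i$ be $X_i$ clipped to $[-B\sqrt{n_i},B\sqrt{n_i}]$. Put
$$o_i=(L+1-i)B\sqrt{n_i},\qquad y_i=\bar X_i+o_i-o_{i+1},\qquad z_w=\sum_{i=0}^{I_w}2^iy_i.$$
The function $y_i$ is computable from rungs $0,\dots,i$, so the learner can compute $z_w$. Since $n_{i+1}\le n_i$,
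$$0\le y_i\le(L+2)B\sqrt{n_i},\qquad \sum_{i=0}^Ly_i=\sum_{i=0}^L\bar X_i+(L+1)B\sqrt{|w|}.\tag{3}$$
The offsets $o_i$ thus make $z_w$ nonnegative while adding the same mean to every policy.

After round $t$, let $g_t$ be the sum of $z_w$ over the windows ending at $t$, and let $\mu_t'\propto\mu_t\exp(-\eta g_t)$. Set $\mu_{t+1}=\mu'_t$, except at the end of an epoch, where $\mu_{t+1}=(1-1/T)\mu'_t+1/(T|\Pi|)$.

### 5.2 Proof of Theorem 1

For the analysis, let the rungs above $I_w$ run as well. When a probe would be refused because $i>I_w$, perform it with a simulated round-$t$ episode. This is well defined because the adversary is oblivious, and it does not affect the learner. Every ladder now satisfies the assumptions of Section 4.3.

Let the *seed* of round $t$ consist of its sign, its pair $(i,i')$, and the uniform variables that generate the probe's policy and episode. All scales, seeds and depths are independent, and together they determine all ladders and weights. The depth $I_w$ influences these only through $z_w$, after $w$ has ended.

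Fix $u\in\Pi_N$. At a cost of at most $Nm$, we may assume it is constant on each epoch. For a window $w$, let $u_w$ be the comparator on $w$, let $\mu_w$ be the weights in the last round of $w$, and put $\xi_w=\mu_w-\mathbf 1_{u_w}$. The vector $\xi_w$ sums to zero, and $\|\xi_w\|_1\le2$.

**Step 1: exploration is free in expectation.** Condition on the current weights, the states of all ladders, and the selected ladder. Average over $I_w$ and $(i,i')$. A policy $\pi$ of level $\lambda$ is played as a probe with probability $(\lambda+1)\bar\mu_t(\pi)/(L+1)^2$. It is played as a balancing draw with probability $(L-\lambda)\bar\mu_t(\pi)/(L+1)^2$.

These sum to $\bar\mu_t(\pi)/(L+1)$, and all remaining draws use $\bar\mu_t$. So $\pi_t$ has conditional law $\bar\mu_t$, and
$$\mathbb E\sum_t[J_t(\pi_t)-J_t(u_t)]\le1+\mathcal R,\qquad \mathcal R:=\mathbb E\sum_t\langle\mu_t-\mathbf 1_{u_t},J_t\rangle.\tag{4}$$

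**Step 2: the weights move slowly.** We claim that for every window $w$, all $s\le t$ in $w$, and all $i$,
$$\mu_t\le(1+|w|/m)\mu_s,\qquad 2^i\langle\mu_w,n_i\rangle\le8|w|,\qquad \langle\mu_w,z_w\rangle\le\frac{C|w|}{r+1}.\tag{5}$$
We use induction on the scale. Jensen's inequality gives $\mu'_t\le\mu_t\exp(\eta\langle\mu_t,g_t\rangle)$. All updates between two rounds of $w$ come from proper subwindows, whose lengths sum to at most $r|w|$. By induction they multiply each weight by at most $\exp(\eta C|w|)\le1+|w|/m$. This is the first claim.

It follows that $\mu_w\le2\mu_t\le4\bar\mu_t$ for $t\in w$. By (2), $\bar\mu_t(\Lambda_t\ge i)\le2^{1-i}$, which gives the second claim. The third follows from the second, (3), and $\sqrt{n_i}\le n_i$.

The first claim also gives
$$\|\mu_t-\mu_s\|_1\le2|w|/m\qquad(s,t\in w).\tag{6}$$

**Step 3: exponential weights.** Since $g_t\ge0$,
$$\langle\mu_t,g_t\rangle-g_t(u_t)\le\frac1\eta\ln\frac{\mu'_t(u_t)}{\mu_t(u_t)}+\frac\eta2\langle\mu_t,g_t^2\rangle.$$
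Each piece of $u$ begins with weight at least $1/(T|\Pi|)$, and the mixing steps cost at most $T\ln\frac1{1-1/T}\le2$. The logarithms therefore sum to at most $NL+2$.

By Cauchy–Schwarz, the mean of $z_w^2$ over $I_w$ is at most $(L+1)\sum_i2^iy_i^2$. Then (3) and (5) give $\mathbb E\langle\mu_w,z_w^2\rangle\le8(L+2)^4B^2|w|$. At most $r+1$ windows end in any round, and $\sum_w|w|=(r+1)T$. Thus $\mathbb E\sum_t\langle\mu_t,g_t^2\rangle\le C^2T$.

Averaging over $I_w$ turns $z_w$ into $\sum_iy_i$, and $\xi_w$ annihilates the constant in (3). Hence
$$\sum_w\mathbb E\Big\langle\xi_w,\sum_i\bar X_i\Big\rangle\le2Cm(NL+2)+CT/m.\tag{7}$$

**Step 4: clipping is charged to kernel motion.** If $|w|=1$, nothing is clipped. If $|w|\ge2$, write $X_i=X_i'+X_i''$, where
$$X_i''=\sum_{t\in w}\mathbf 1\{\Lambda_t=i\}(b_t^+-b_t^-).$$
Then $X_i'(\pi)$ is a sum of martingale differences bounded by $8D/\rho$, over at most $n_i(\pi)$ predictably selected rounds. Apply Azuma's inequality for each possible number of selected rounds. A union bound gives $|X_i'|\le(B-3R)\sqrt{n_i}$ for all $w,i,\pi$, with probability at least $1-1/T$.

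Let $\mathcal G$ be the event that this holds and that Proposition 3 holds for all ladders, of which there are at most $4T$. Then $\Pr(\mathcal G^c)\le3/T$. On $\mathcal G$ we have $\sum_i|X_i''|\le3R(1+\Delta_\tau(w))$. Also $X_i=0$ whenever $n_i=0$. Therefore, pointwise on $\Pi$,
$$\sum_i|X_i-\bar X_i|\le\sum_i(|X_i''|-3R)_+\le3R\,\Delta_\tau(w).$$
Off $\mathcal G$, the left side is at most $B|w|$.

Put $X_w=\sum_iX_i=\sum_{t\in w}(\hat J_t^+-\hat J_t^-)$. At each scale $\sum_w\Delta_\tau(w)\le\Delta_\tau$, so (7) yields
$$\sum_w\mathbb E\langle\xi_w,X_w\rangle\le O(CL)\,(Nm+T/m+\Delta_\tau).\tag{8}$$

**Step 5: the biases telescope.** For a window $w$ of scale $j$, let $b_t^{w^\pm}$ be the biases of the ladders $w^\pm$, and define
$$\beta_w^+=(r+1)\sum_{t\in w}\mathbf 1\{j_t=j\}\,b_t^{w^+},\qquad \beta_w^-=(r+1)\sum_{t\in w}\mathbf 1\{j_t=j+1\}\,b_t^{w^-}.$$
Their sup norms are at most $(r+1)R(1+\Delta_\tau(w))$ on $\mathcal G$, and at most $B|w|$ always.

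Condition on all scales, all depths, and all seeds except those of the rounds $t\in w$ with $j_t=j$. This fixes $(\mu_t)_{t\in w}$, because only smaller scales update the weights inside $w$. Reveal the remaining seeds in order. Each estimator $\hat J_t^\pm$ of a ladder owned by $w$ then has conditional mean $(r+1)\mathbf 1\{j_t=j\}(J_t+b_t^\pm)$. It follows that
$$\mathbb E\langle\xi_w,X_w\rangle=\begin{cases}\mathbb E\langle\xi_w,\ \beta_w^+-\beta^-_{w'}-\beta^-_{w''}\rangle&\text{if $w$ has halves }w',w'',\\ \mathbb E\langle\xi_w,\ J_t+\beta_w^+\rangle&\text{if }w=\{t\}.\end{cases}$$
The second case also uses that $j_t$ is independent of $\mu_t$. Writing $p(w)$ for the parent of $w$ and summing,
$$\sum_w\mathbb E\langle\xi_w,X_w\rangle=\mathcal R+\sum_{\text{epochs }w}\mathbb E\langle\xi_w,\beta_w^+\rangle+\sum_{\text{other }w}\mathbb E\big[\langle\xi_w,\beta_w^+\rangle-\langle\xi_{p(w)},\beta_w^-\rangle\big].\tag{9}$$

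Fix a window $w$ of scale $j<r$, with first round $s$. In every round of $w$ with $j_t\in\{j,j+1\}$, exchange these two values and flip the sign. This map preserves the probability measure and leaves $(\mu_t)_{t\in w}$ unchanged. It exchanges the histories of $w^+$ and $w^-$, and hence exchanges $\beta_w^+$ and $\beta_w^-$. Thus
$$\mathbb E\langle\mu_s-\mathbf 1_{u_w},\ \beta_w^+-\beta_w^-\rangle=0.$$

By (6), the vectors $\xi_w$ and $\xi_{p(w)}$ are within $2|w|/m$ and $4|w|/m$ of $\mu_s-\mathbf 1_{u_w}$ in $\ell_1$. So each term of the two sums on the right of (9), including each epoch term, has absolute value at most
$$\frac{6|w|}m\Big((r+1)R\big(1+\Delta_\tau(w)\big)+\frac{3B|w|}T\Big).$$
These bounds sum to $O(C)(T/m+\Delta_\tau)$.

Combining (4), (8) and (9) gives
$$\operatorname{Reg}_T(N)\le O(CL)\,(Nm+T/m+\Delta_\tau).$$
Finally, $Nm+T/m\le3\sqrt{NT}$ and $CL=d^{O(K)}(\log_2T)^{O(1)}$. ∎

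## 6 Discussion

Theorem 1 assigns a separate price to each kind of non-stationarity. Motion of the losses is free, motion of the kernel is additive, and only changes of the comparator cost $\sqrt{NT}$. The distinction between harmless and consequential change therefore survives unknown moving transitions and bandit feedback. It needs one amendment: a moving polytope has a price even when the optimal policy stays fixed.

**Limitations.** The polynomial in $d$ has high degree, and we have not optimized it. The learner enumerates policies and requires an oblivious adversary. Propositions 5 and 6 show that obliviousness is necessary and that, conditionally, polynomial running time is impossible. We do not know whether the factor $T^\epsilon$ on $\Delta$ can be removed while keeping a prefactor of fixed polynomial degree.

**Unknown number of crossings.** The learner adapts to $M$ and $\Delta$, but it uses $N$ to choose $m$. The proof holds for any power of two $m\le T$, so $m\approx\sqrt T$ gives $\widetilde O(N\sqrt T+\Delta_\tau)$ for all $N$ at once. Zhang (2026) attains $\sqrt{NT}$ without knowing $N$ for multi-armed bandits. We leave the corresponding question for moving kernels open.

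## Appendix A. Proofs from the main text

### A.1 The sandwich

*Proof of Proposition 1.* We group the rows by the size of their error and expand to a bounded order within each group. Set
$$\theta_0=\frac1{2d\sqrt\tau},\qquad \theta_{l+1}=\theta_l^2,\qquad Z_l=\{x:e(x)>\theta_l\}\quad(0\le l<K),$$
and let $Z_K$ contain all rows. Let $p_l(\pi)$ be the probability that $\pi$ visits $Z_l$ under $P$. For a set $U$ of rows, let $Q_U$ equal $P$ on $U$ and $\hat P$ elsewhere. Write $F_\ell(U)=J(Q_U,\ell;\cdot)$ and $\mathcal V=\mathcal V(\hat P)$.

**Claim.** *There are nonnegative $v_0,\dots,v_K\in\mathcal V$ with $v_K=0$ and*
$$v_l\le(4d)^7v_{l+1}+H(2d\theta_l)^8p_{l+1},\tag{10}$$
*such that the following holds. For every loss $\ell$ and every $U\supseteq Z_l^c$ with $|U\cap Z_l|\le7l+1$, some $f\in\mathcal V$ satisfies $|F_\ell(U)-f|\le v_l$.*

For $l=K$, the function $F_\ell(U)$ is itself in $\mathcal V$. Assume the claim for $l+1$, and take $U$ as in the claim for $l$. Put $E=Z_{l+1}\setminus Z_l$, which is contained in $U$, and put $U'=U\setminus E$. Möbius inversion gives
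$$F_\ell(U)=\sum_{W\subseteq E}\partial_W,\qquad \partial_W=\sum_{W'\subseteq W}(-1)^{|W\setminus W'|}F_\ell(U'\cup W').$$

Generate an episode by first drawing one independent successor for every row. Then $\partial_W(\pi)$ is the integral of the path loss, which lies in $[0,1]$, against a product of signed measures. The factor for row $x$ is $P_x-\hat P_x$ on $W$, it is $P_x$ on $U'$, and it is $\hat P_x$ elsewhere.

Condition on the successors of the rows outside $Z_{l+1}$, which are drawn from $P$. They determine whether $\pi$ visits $Z_{l+1}$. If it does not, the integrand is constant, so the conditional integral vanishes for $W\ne\emptyset$. Otherwise its absolute value is at most $\prod_{x\in W}\|P_x-\hat P_x\|_1\le(2\theta_l)^{|W|}$. Since $2d\theta_l\le1$,
$$\sum_{|W|\ge8}|\partial_W|\le p_{l+1}\sum_{b\ge8}\frac{(2d\theta_l)^b}{b!}\le(2d\theta_l)^8p_{l+1}.$$

The terms with $|W|\le7$ form a signed sum of at most $(3d)^7$ functions $F_\ell(U'\cup W')$. The claim for $l+1$ applies to each of them.

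It remains to majorize $p_{l+1}$ within $\mathcal V$. For the loss $\ell'=\mathbf 1_{Z_{l+1}}/H$ we have $p_{l+1}/H\le F_{\ell'}(Z_{l+1}^c)\le p_{l+1}$. Let $f'\in\mathcal V$ approximate $F_{\ell'}(Z_{l+1}^c)$ within $v_{l+1}$. Then
$$p_{l+1}\le H(f'+v_{l+1})\le H(p_{l+1}+2v_{l+1}).$$
Taking $v_l=(3d)^7v_{l+1}+H(2d\theta_l)^8(f'+v_{l+1})$ proves the claim.

For $l+1<K$ we have $\psi\ge\theta_{l+1}^4=\theta_l^8$ on $Z_{l+1}$, so $\theta_l^8p_{l+1}\le\Psi$. Also $\theta_{K-1}^8\le\tau^{-2^{K+1}}=T^{-2}$. Unrolling (10) gives
$$v_0\le d^{O(K)}(\Psi+1/T).\tag{11}$$

**The rows with large error.** Let $P'=Q_{Z_0^c}$ and $\bar e=e\mathbf 1_{Z_0}$, so that $\bar e(x)=d_{\rm H}(P_x,P'_x)$. Put $\mathcal E(\pi)=\langle q^{P',\pi},\bar e^2\rangle$. Consider the first-order expansion
$$F^{(1)}=F_\ell(Z_0^c)+\sum_{x\in Z_0}\big[F_\ell(Z_0^c\cup\{x\})-F_\ell(Z_0^c)\big].$$

Fix $\pi$. Let $V_h$ and $V'_h$ be its value functions under $P$ and $P'$, and let $h(x)$ be the step of row $x$. The simulation identity reads
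$$J(P,\ell;\pi)-J(P',\ell;\pi)=\sum_xq^{P',\pi}(x)\langle P_x-P'_x,V_{h(x)+1}\rangle.$$
Replacing $V$ by $V'$ on the right gives $F^{(1)}(\pi)-J(P',\ell;\pi)$. With $\phi_h=|V_h-V'_h|\le1$, it follows that
$$|J(P,\ell;\pi)-F^{(1)}(\pi)|\le\sum_xq^{P',\pi}(x)\big\langle|P_x-P'_x|,\phi_{h(x)+1}\big\rangle.$$

The same identity started from $(h,s)$, together with Cauchy–Schwarz, gives
$$\phi_h(s)^2\le4H\,\mathbb E^{P',\pi}\Big[\sum_{h'\ge h}\bar e(x_{h'})^2\ \Big|\ s_h=s\Big].$$
For $a,b\ge0$ and $\phi\in[0,1]$, we have $|a^2-b^2|\phi\le2(a-b)^2+b^2\phi^2$. Hence $\langle|P_x-P_x'|,\phi\rangle\le2\bar e(x)^2+\langle P'_x,\phi^2\rangle$. Summing over rows,
$$|J(P,\ell;\cdot)-F^{(1)}|\le(2+4H^2)\mathcal E\le6H^2\mathcal E.\tag{12}$$

Next we compare $\mathcal E$ with $\Psi$. Let $\Phi_h(s)\le2H$ be the expected sum of $\bar e^2$ from $(h,s)$ onward under $(P',\pi)$. The inequality $b^2\le(1+1/H)a^2+(H+1)(a-b)^2$ gives, for $x=(h,s,\pi_h(s))$,
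$$\Phi_h(s)\le5H^2\bar e(x)^2+(1+1/H)\langle P_x,\Phi_{h+1}\rangle.$$
By the choice of $\theta_0$, we have $\bar e^2\le4d^2\psi$. Unrolling the recursion therefore gives
$$\mathcal E(\pi)\le14H^2\langle q^{P,\pi},\bar e^2\rangle\le56H^2d^2\,\Psi(\pi).\tag{13}$$

Finally, apply the claim with $l=0$. Some $f\in\mathcal V$ is within $(2d+1)v_0$ of $F^{(1)}$. Since $\bar e^2/(2H)$ is a loss, some $f''\in\mathcal V$ is within $v_0$ of $\mathcal E/(2H)$. Set
$$v=(2d+1)v_0+12H^3(f''+v_0)\in\mathcal V.$$
By (12), $|J(P,\ell;\cdot)-f|\le v$. Moreover $v\le(2d+1+24H^3)v_0+6H^2\mathcal E$, so (11) and (13) finish the proof. ∎

### A.2 The bias of a ladder

*Proof of Proposition 3.* We first bound the errors at the rows a rung actually visits, and then pass to conditional expectations.

**Concentration.** Fix a rung, a row, a successor state, and a block of $n$ consecutive visit indices. Let $X$ count the occurrences of that successor, and let $\Sigma$ be the sum of its conditional probabilities. For $|\gamma|\le1$, the process $\exp(\gamma(X-\Sigma)-\gamma^2\Sigma)$ is a supermartingale along the block.

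Apply Markov's inequality at level $\exp(\iota)$ for $\gamma=\pm1,\pm\frac12,\dots,\pm\frac1T$, and choose the best $\gamma$. This gives $|X-\Sigma|\le2\sqrt{\Sigma\iota}+\iota$, and hence $|\sqrt X-\sqrt\Sigma|\le3\sqrt\iota$. After a union bound, the empirical distribution of every block is within Hellinger distance $3\sqrt{S\iota/n}$ of the average true row over that block.

**Errors at visits.** Fix a rung and a row $x$, visited in rounds $t_1<t_2<\cdots$. Let $e_t,\psi_t,\Psi_t$ be the quantities of Proposition 1 for $P_t$ and the rung's estimate at the start of round $t$. Let $k_a$ be the largest $n\in\{0,\dots,a-1\}$ with
$$n\sum_{t=t_{a-n}}^{t_a-1}\delta_t\le1.$$

For $1\le n\le k_a$, the average true row over the last $n$ visits is within $1/n$ of $P_{t_a,x}$ in $\ell_1$. It is therefore within $n^{-1/2}$ in Hellinger distance. So $P_{t_a,x}$ lies in each of the first $k_a$ balls, and $n^*\ge k_a$. If $k_a\ge1$, this gives $e_{t_a}(x)\le2\alpha_{k_a}$. Since $e^2\le2$ always, in all cases
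$$e_{t_a}(x)^2\le\frac{128S\iota}{k_a+1}.$$

If $k_a<n<a$, then $\sum_{t=t_{a-n}}^{t_a-1}\min\{1,n\delta_t\}\ge1$. Each $t$ belongs to at most $n$ such ranges. Hence
$$\#\{a:k_a<n\}\le n+n\sum_{t,\,t+1\in w}\min\{1,n\delta_t\}.$$

Group the visits by the power of two $n\le m$ with $n/2<k_a+1\le n$. Within a group,
$$\psi_{t_a}(x)\le(256S\iota)^2\,n^{-1}\min\{1,\tau/n\}.$$
Now $\min\{1,\tau/n\}\min\{1,n\delta\}\le\min\{1,\tau\delta\}$. Each group therefore contributes at most $(256S\iota)^2(1+\Delta_\tau(w))$.

Let $\zeta_t\in[0,2H]$ be the sum of $\psi_t$ along the rung's episode in round $t$, or zero if it does not probe. Summing over rows and groups,
$$\sum_{t\in w}\zeta_t\le d(r+1)(256S\iota)^2\big(1+\Delta_\tau(w)\big).$$

**Conditional expectations.** The conditional mean of $\zeta_t$ is $\bar\zeta_t=\rho\langle\nu_i,\Psi_t\rangle$, where $\nu_i$ is the rung's measure in round $t$. Since $\exp(-y)\le1-y/2$ on $[0,1]$, the process $\exp\sum_t(\bar\zeta_t/2-\zeta_t)/(2H)$ is a supermartingale. So $\sum_t\bar\zeta_t\le2\sum_t\zeta_t+4H\iota$, except with probability $\exp(-\iota)$.

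By (1) and Proposition 1, every policy of level $i$ has bias at most $4DC_1(\langle\nu_i,\Psi_t\rangle+1/T)$ in absolute value. Summing over rungs and rounds proves the bound with
$$R=4DC_1(L+1)\Big(1+\rho^{-1}\big[2d(r+1)(256S\iota)^2+4H\iota\big]\Big).$$
The total failure probability is $2^{O(L)}\exp(-\iota)\le T^{-3}$. ∎

## Appendix B. Separations and lower bounds

### B.1 The additive term

We use a combination lock with hidden labels, following Tian et al. (2021). States and actions are bits, and there is a secret $\sigma\in\{0,1\}^{H-1}$. The *labels* are bits $c_1,\dots,c_H$, where $c_1$ is the initial state.

At step $h<H$, the pair $(c_h,\sigma_h)$ leads to $c_{h+1}$, and every other pair leads to $1-c_{h+1}$. The only loss is $\mathbf 1\{s_H\ne c_H\}$. Whatever the labels, the action string $\sigma$ has loss $0$ and every other string has loss $1$. With fresh uniform labels $c_2,\dots,c_H$, the observed states are independent uniform bits, independent of $\sigma$.

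**Proposition 4 (Both terms are necessary).** *Let $S=A=2$, $H\ge\log_2T+2$ and $1\le N,n\le T$. For every learner there is an instance with $\Gamma_N=0$, $M\le n$ and $\Delta\le2n$ on which*
$$\operatorname{DReg}_T=\operatorname{Reg}_T(N)=\Omega(\sqrt{NT}+n).$$

*Proof.* Draw $\sigma$ uniformly. Use fresh labels in each of the first $n$ rounds, and then freeze them. In those rounds, an unsuccessful episode reveals only that its action string is not $\sigma$. The learner finds $\sigma$ within $n$ rounds with probability at most $n2^{1-H}\le\frac12$. Its expected regret is thus at least $n/2$, and some realization of the instance attains this.

For the other term, fix the kernel and let only the first action matter. On $n'$ rounds, a two-armed Bernoulli bandit with a uniformly random better arm and a suitable gap forces regret $\Omega(\sqrt{n'})$ (Auer et al., 2002). Concatenating $N$ independent copies of length $\lfloor T/N\rfloor$ gives $\Omega(\sqrt{NT})$. Take the harder of the two instances. ∎

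### B.2 Adaptive adversaries

**Proposition 5 (Obliviousness is necessary).** *Let $S=3$, $A=2$, $H\ge\log_2T+5$ and $1\le n\le T$. An adversary that sees past actions and changes the kernel at most $n+2$ times can force $\operatorname{Reg}_T(3)=\Omega(\sqrt{nT})$, even if the learner knows $n$.*

*Proof.* At the first step, a safe action leads to an absorbing state and has total loss $\frac12$. The other action enters a two-state region. In the baseline instance, this region has uniform transitions and total loss $1$. If the learner enters it more than $\sqrt{nT}/32$ times in expectation, we are done.

Otherwise, take $\lfloor T/W\rfloor\ge\frac14\sqrt{T/n}$ disjoint intervals of length $W=\lceil\sqrt{nT}\rceil$. One of them has at most $n/8$ expected entries. During that interval, replace the region by a lock with a uniform secret of $H-2$ bits. Redraw the labels after each of the first $n$ entries.

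Until the learner plays the secret or exceeds $n$ entries, its observations can be coupled with the baseline. In the baseline, each of these events has probability at most $\frac18$. So with probability at least $\frac34$, the learner loses at least $\frac12$ in every round of the interval. The comparator plays the secret there and the safe action elsewhere, and it is optimal in every round. The regret is at least $3W/8$. ∎

### B.3 Efficient learners

The decisional *learning parity with noise* (LPN) assumption concerns samples $(y,\langle y,\sigma\rangle\oplus\zeta)$. Here the secret $\sigma$ and each $y$ are uniform bit vectors, and $\zeta\sim\operatorname{Ber}(1/4)$. The assumption states that no polynomial-time algorithm distinguishes polynomially many such samples from uniform pairs with constant advantage. Encoding parities in transitions goes back to Abbasi-Yadkori et al. (2013).

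**Proposition 6 (A statistical–computational gap).** *Under LPN, there are no constants $c,\epsilon>0$ and no learner running in time $\operatorname{poly}(d,T)$ with $\operatorname{Reg}_T(1)\le d^cT^{3/4-\epsilon}$ on all instances with $M\le\sqrt T$.*

For $M=\sqrt T$, the rate $T^{3/4}$ equals $\sqrt{MT}$, while Theorem 1 gives $\widetilde O(\sqrt T)$.

*Proof.* Suppose such a learner exists. Let $T=n^2$ and $\gamma=1/(20\sqrt n)$. Given $n$ samples $(y,b)$ with $y\in\{0,1\}^{H-1}$, devote a segment of $n$ rounds to each sample.

Within a segment, set $s_1=0$ and $s_{h+1}=s_h\oplus y_ha_h$. In each round draw an independent bit $b'$ that equals $b$ with probability $\frac12+\gamma$, and use the loss $\mathbf 1\{s_H\ne b'\}$. This instance is oblivious and has $M<\sqrt T$. The expected loss in a round is $\frac12+\gamma-2\gamma\Pr(s_H=b)$. Our test simulates the learner and accepts if $s_H=b$ in a uniformly random round.

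For LPN samples, the policy that plays $\sigma$ has $\Pr(s_H=b)=\frac34$. The regret bound makes the acceptance probability at least $\frac34-10d^cT^{-\epsilon}$. This exceeds $0.7$ when $T$ is a sufficiently large polynomial in $H$.

For uniform samples, the learner's only information about the current $b$ comes from at most $n$ bits $b'$. The Kullback–Leibler divergence between their laws for $b=0$ and $b=1$ is at most $9n\gamma^2$. By Pinsker's inequality the total variation distance is at most $0.11$, so the test accepts with probability at most $0.56$. This contradicts LPN. ∎
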